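\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\code}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Rare codewords in convex neural codes]{Rare codewords in convex neural codes:\\ frequency and embedding dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code is convex if it records the regions cut out by convex open sets. Johnston, Shiu, and Spinner proved that a code with at most three maximal codewords and no local obstructions has a convex realization in the plane. We ask how large the regions can be made, as fractions of the volume of a bounded convex environment. For every such code, with $n$ neurons and $N$ codewords, and every fixed $d\ge2$, we show that the best possible size of the smallest region in $\R^d$ lies between constant multiples of $N^{-(d+1)/(d-1)}$ and $n^{2d/(d-1)}N^{-(d+1)/(d-1)}$. Both extremes occur. The upper bound comes from an inequality that holds for any $n$ convex sets. To give every codeword a share of order $1/N$, dimension of order $\log N$ suffices for all of these codes, and is necessary for some codes with a single maximal codeword.
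\end{abstract}

\maketitle

\section{Introduction}

A place cell is active while an animal is inside a certain part of its environment, the cell's \emph{receptive field}. These fields are roughly convex. The sets of cells that are active together are the \emph{codewords} of a \emph{neural code}, and a code that can be produced by convex open fields is called \emph{convex}.

A convex code has no local obstructions~\cite{GI}. Johnston, Shiu, and Spinner~\cite{JSS} proved the converse for codes with at most three maximal codewords, and they showed that the fields can then be drawn in $\R^2$. The converse fails for four maximal codewords~\cite{LSW}, although it survives in many special cases~\cite{four}.

Here we test the other half of their theorem, the bound on the dimension. Their construction obtains codewords by cutting small slices off the fields, and a codeword that lives on a small slice is seldom observed. Can the construction be improved so that every codeword gets a fair share of the environment?

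To make this precise, we take the environment to be a bounded convex open set in $\R^d$. The \emph{frequency} of a codeword is the fraction of the volume on which it occurs. Let $f_d(\code)$ be the supremum, over all such environments and all convex realizations of $\code$ in them, of the smallest frequency of a codeword. If $\code$ has $N$ codewords, then a fair share is $1/N$. Our main result shows how far short of this every realization falls.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $\code$ be a code on $n$ neurons with $N$ codewords, at most three maximal codewords, and no local obstructions. Then, for every $d\ge2$,
\[
c\,N^{-\frac{d+1}{d-1}}~\le~f_d(\code)~\le~\bigl(4d^3(n+1)^2\bigr)^{\frac{d}{d-1}}\,N^{-\frac{d+1}{d-1}} .
\]
Each bound is attained, up to a factor depending only on $d$, by an infinite family of codes with one maximal codeword.
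\end{thm}

In the plane, then, the best value lies between the orders $N^{-3}$ and $n^4N^{-3}$. As $N$ can be exponential in $n$, this can be exponentially less than a fair share. The upper bound follows from an inequality that needs no assumption on the code.

\begin{thm}\label{thm:ineq}
Let $d\ge2$. For any $n$ convex open subsets of a bounded convex open set in $\R^d$, the frequencies $p_\sigma$ of the codewords satisfy
\[
\sum_\sigma p_\sigma^{\frac{d-1}{d+1}}~\le~\bigl(4d^3(n+1)^2\bigr)^{\frac{d}{d+1}} .
\]
\end{thm}

Both the exponent on the left and the power of $n$ on the right are optimal (Remark~\ref{rem:sharp}). We also determine what replaces ``dimension two'' when all frequencies must be of order $1/N$.

\begin{thm}\label{thm:log}
\leavevmode
\begin{enumerate}
\item If $\code$ and $c$ are as in Theorem~\ref{thm:main} and $d\ge1+\log_2N$, then $f_d(\code)\ge c/(4N)$.
\item For each $N\ge3$ there is a code $\code$ on $O(\log N)$ neurons, with $N$ codewords and one maximal codeword, such that $f_d(\code)\le64N^{-1-1/d}$ for all $d\ge2$. For this code, $f_d(\code)\ge\gamma/N$ with $0<\gamma\le1$ forces $d\ge\log N/\log(64/\gamma)$.
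\end{enumerate}
\end{thm}

The realization theorems in~\cite{Cruz,Curto,JSS} do not estimate the sizes of regions, and we know of no earlier bounds on $f_d$. Prescribed areas have been studied for Venn diagrams~\cite{RW}, including diagrams of three convex polygons~\cite{RFSH}. The exponent $\frac{d-1}{d+1}$ is classical for a single convex body. It appears in Andrews's theorem on lattice polytopes~\cite{Andrews} and in the cap coverings of B\'ar\'any and Larman~\cite{BL}. What Theorem~\ref{thm:ineq} adds is a bound for all regions of an arrangement of convex sets, with the sharp dependence on their number.

To prove the inequality, we write the distance to the nearest boundary as a difference of convex functions and apply the argument behind Aleksandrov's maximum principle (see~\cite[Chapter~1]{Gut}). Our construction starts from the realizations in~\cite{JSS} and~\cite[Proposition~4.3]{Cruz}, and it uses the slicing idea of~\cite{Curto} and~\cite[Lemma~3.1]{Cruz}. To keep the constant $c$ independent of $d$, we let randomly chosen slices overlap and then separate them. Kur~\cite{Kur} used random half-spaces at the same scale to approximate the ball by polytopes with a dimension-free constant.

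Section~\ref{sec:bkrd} fixes notation and states the results that we quote. Section~\ref{sec:results} contains the proofs, and Section~\ref{sec:discussion} gives consequences and open questions.

\section{Background}\label{sec:bkrd}

\subsection{Neural Codes and Frequencies}

A \emph{code} on $n$ neurons is a family $\code$ of subsets of $[n]=\{1,\dots,n\}$. We always assume that $\code$ contains $\emptyset$ and at least one other codeword. A codeword is \emph{maximal} if no other codeword contains it.

\begin{definition}
An \emph{environment} is a nonempty bounded convex open set $X\subset\R^d$. Given convex open sets $U_1,\dots,U_n\subseteq X$, the \emph{codeword at} $x\in X$ is $\{i\mid x\in U_i\}$. The \emph{atom} $A_\sigma$ is the set of points of $X$ with codeword $\sigma$, and the \emph{frequency} of $\sigma$ is $p_\sigma=\vol A_\sigma/\vol X$. The sets $U_i$ \emph{realize} $\code$ in $X$ if $\code=\{\sigma\mid A_\sigma\ne\emptyset\}$. We put
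\[
f_d(\code)~:=~\sup\,\min_{\sigma\in\code}p_\sigma ,
\]
where the supremum is over all realizations of $\code$ in all environments in $\R^d$. It is $0$ if there are none.
\end{definition}

A realization in $X$ is also a realization in $\R^d$ in the usual sense, because $\emptyset\in\code$. Frequencies are unchanged by invertible affine maps. Taking products with an interval shows that $f_d(\code)\le f_{d+1}(\code)$.

\begin{exmp}
The left half and the bottom half of a square realize $\code=\{\mathbf{12},1,2,\emptyset\}$ with equal frequencies, so $f_2(\code)=1/4$.
\end{exmp}

\subsection{Local Obstructions}

Let $\sigma\ne\emptyset$ be an intersection of two or more maximal codewords of $\code$. Its \emph{link} is the simplicial complex of all $\tau\subseteq[n]\smallsetminus\sigma$ such that $\sigma\cup\tau$ lies in some codeword. The code has a \emph{local obstruction} if some such $\sigma$ has a non-contractible link and is not a codeword. The code is \emph{max-intersection-complete} if every such $\sigma$ is a codeword. Codes with one maximal codeword have no local obstructions.

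We use these notions only through the next result, which is contained in~\cite[Proposition~2.16 and the proofs of Lemma~3.3 and Theorem~3.4]{JSS}.

\begin{prop}[Johnston, Shiu, and Spinner]\label{prop:JSS}
Let $\code$ have at most three maximal codewords and no local obstructions. Then $\code$ is max-intersection-complete, or it has three maximal codewords that can be labeled so that $F_1\cap F_3\subseteq F_2$ and both $F_1\cap F_2$ and $F_2\cap F_3$ are codewords.
\end{prop}

\subsection{Convex Geometry}

Let $B$ be the open unit ball of $\R^d$ and let $\omega_d=\vol B$. By John's theorem (see~\cite{Ball}), every environment has an affine image $X$ with $B\subseteq X\subseteq dB$. We also use the Brunn--Minkowski inequality (see~\cite{Gardner}): if $A$, $A'$, and $A+A'$ are nonempty, bounded, and measurable, then $\vol(A+A')^{1/d}\ge\vol(A)^{1/d}+\vol(A')^{1/d}$.

\begin{lem}\label{lem:polar}
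Let $S\subset\R^d$ be bounded, convex, and open, and let $x_0\in S$ and $r>0$. The set $P=\{\xi\mid\xi\cdot(x-x_0)<r\text{ for all }x\in\overline S\}$ has volume at least $r^d\omega_d^2/(d^d\vol S)$.
\end{lem}

\begin{proof}
The product $\vol P\cdot\vol S$ is affinely invariant, so assume $B\subseteq S\subseteq dB$. Then $\vol S\ge\omega_d$, and $P$ contains $r/d$ times the interior of the polar of $B-x_0/d$. For $z\in B$, the polar of $B-z$ is an ellipsoid of volume $\omega_d(1-|z|^2)^{-(d+1)/2}\ge\omega_d$.
\end{proof}

\section{Main Results}\label{sec:results}

We first prove the inequality, then build realizations with large frequencies, and then show that both bounds are attained. Throughout, $d\ge2$ and
\[
\alpha~:=~\frac{d-1}{d+1}.
\]

\subsection{An Inequality for Convex Sets}

The following lemma is slightly stronger than Theorem~\ref{thm:ineq}, because it allows an atom to be split into its components.

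\begin{lem}\label{lem:ineq}
Let $U_1,\dots,U_n$ be convex open subsets of an environment $X\subset\R^d$. Let $G_1,\dots,G_m$ be pairwise disjoint sets, each a union of connected components of $X\smallsetminus\bigcup_i\partial U_i$. Then
\[
\sum_{j=1}^m\Bigl(\frac{\vol G_j}{\vol X}\Bigr)^{\alpha}~\le~\bigl(4d^3(n+1)^2\bigr)^{\frac d{d+1}} .
\]
\end{lem}

\begin{proof}
Discard any empty $U_i$ or $G_j$, and assume that $B\subseteq X\subseteq dB$. Put $V=\vol X$, so that $V\le d^d\omega_d$. The outer unit normal $\nu$ of $X$ satisfies $x\cdot\nu\ge1$ on $\partial X$. Since $\int_{\partial X}x\cdot\nu=dV$, the area of $\partial X$ is at most $dV$.

Put $U_0=X$. For $0\le i\le n$, let $s_i$ be the signed distance to $\partial U_i$, negative inside $U_i$. The formula
\[
s_i(x)=\max_{|u|=1}\Bigl(u\cdot x-\sup_{y\in U_i}u\cdot y\Bigr)
\]
shows that $s_i$ is convex and $1$-Lipschitz on $\R^d$. Write $s_i^+=\max\{s_i,0\}$, and define
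\[
\delta=\min_{0\le i\le n}|s_i|,\qquad
\Phi=2\sum_{i=0}^ns_i^+,\qquad
\Psi=\max_{0\le k\le n}\Bigl(s_k+2\sum_{i\ne k}s_i^+\Bigr).
\]
The functions $\Phi$ and $\Psi$ are convex and $L$-Lipschitz, where $L=2(n+1)$. From $2s_k^+-|s_k|=s_k$ we get
\[
\delta=\Phi-\Psi .
\]

The function $\delta$ is the distance to the closed set $Z=\bigcup_{i=0}^n\partial U_i$. Each $G_j$ is a union of components of $\R^d\smallsetminus Z$, so it is open and $\delta=0$ on $\partial G_j$. Let $v_j=\vol G_j$. Let $r_j>0$ be the maximum of $\delta$ on $G_j$, attained at $x_j\in G_j$. We prove two estimates.

\smallskip
\emph{Step 1: $\sum_jv_j/r_j\le dLV$.}
Let $\eta=\delta/r_j$ on $G_j$, for each $j$, and let $\eta=0$ elsewhere. Then $\eta$ is Lipschitz, takes values in $[0,1]$, and vanishes outside $X$. A distance function has a gradient of length $1$ almost everywhere off its zero set. Hence
\[
\sum_j\frac{v_j}{r_j}=\int\nabla\eta\cdot\nabla(\Phi-\Psi).
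\]
Let $\Phi_t$ and $\Psi_t$ be standard mollifications. They are smooth, convex, and $L$-Lipschitz, and their gradients converge almost everywhere to those of $\Phi$ and $\Psi$ as $t\to0$. Their Laplacians are nonnegative. Integration by parts and the divergence theorem give
\[
\int\nabla\eta\cdot\nabla(\Phi_t-\Psi_t)=\int\eta\,(\Delta\Psi_t-\Delta\Phi_t)\le\int_X\Delta\Psi_t\le L\cdot dV .
\]
Now let $t\to0$ and use dominated convergence.

\smallskip
\emph{Step 2: $\sum_jr_j^d/v_j\le(dL)^d/\omega_d$.}
Fix $j$. Choose an affine function $\ell\le\Phi$ with $\ell(x_j)=\Phi(x_j)$, and call its gradient $a_j$. The set $S=\{\Psi<\ell\}$ is convex and open. It contains $x_j$, since $\ell(x_j)-\Psi(x_j)=r_j$. On $S$ we have $\delta\ge\ell-\Psi>0$, so $S\subseteq G_j$ by connectedness. By Lemma~\ref{lem:polar}, the set
\[
P_j=\{\xi\mid\xi\cdot(x-x_j)<r_j\text{ for all }x\in\overline S\}
\]
has volume at least $r_j^d\omega_d^2/(d^dv_j)$.

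For $\xi\in P_j$, the convex function $\Psi(x)-\ell(x)-\xi\cdot(x-x_j)$ equals $-r_j$ at $x_j$ and exceeds $-r_j$ on $\partial S$. By convexity it exceeds $-r_j$ everywhere outside $S$. Thus $\Psi(x)-(a_j+\xi)\cdot x$ has a global minimum, and all of its minimizers lie in $G_j$. It follows that $|a_j+\xi|\le L$, and that the sets $a_j+P_j$ are pairwise disjoint. So $\sum_j\vol P_j\le\omega_dL^d$, which gives the claim.

\smallskip
To finish, write $v_j^\alpha=(r_j^d/v_j)^{1/(d+1)}(v_j/r_j)^{d/(d+1)}$. H\"older's inequality and the two steps give
\[
\Bigl(\sum_j(v_j/V)^\alpha\Bigr)^{d+1}\le\frac{1}{V^{d-1}}\cdot\frac{(dL)^d}{\omega_d}\cdot(dLV)^d=(dL)^{2d}\,\frac V{\omega_d}\le(d^3L^2)^d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The codeword is constant on each component of $X\smallsetminus\bigcup_i\partial U_i$, and the boundary of a convex set has volume zero. Apply Lemma~\ref{lem:ineq} to the sets $A_\sigma\smallsetminus\bigcup_i\partial U_i$.
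\end{proof}

\subsection{Realizations with Large Frequencies}

In this subsection, $\code$ has $N$ codewords, at most three maximal codewords, and no local obstructions. We begin with a planar arrangement that produces all maximal codewords and nothing outside $\code$.

\begin{lem}\label{lem:base}
There are convex open sets $W_1,\dots,W_n\subseteq\R^2$, possibly unbounded, and a unit vector $e_F\in\R^2$ for each maximal codeword $F$, with the following properties. For every $y\in\R^2$, the set $\{i\mid y\in W_i\}$ belongs to $\code$. This set equals $F$ whenever $|y-e_F|<1/3$.
\end{lem}

\begin{proof}
Suppose first that $\code$ is max-intersection-complete. List the maximal codewords as $F_1,F_2,F_3$, with repetitions if necessary. Take unit vectors $e_1,e_2,e_3$ with sum zero, and put
\[
W_i=\{y\mid e_j\cdot y<0\text{ for all $j$ with }i\notin F_j\}.
\]
The codeword at $y$ is the intersection of those $F_j$ for which $e_j\cdot y\ge0$. There is at least one such $j$, so this intersection is in $\code$. If $|y-e_j|<1/3$, then $j$ is the only such index.

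Otherwise, label the maximal codewords as in Proposition~\ref{prop:JSS}. Put $I_1=(-\infty,-\frac23)$, $I_2=(-\frac13,\frac13)$, and $I_3=(\frac23,\infty)$. Let $W_i$ consist of the points whose first coordinate lies in the convex hull of $\bigcup\{I_j\mid i\in F_j\}$. Since $F_1\cap F_3\subseteq F_2$, the codewords from left to right are
\[
F_1,\quad F_1\cap F_2,\quad F_2,\quad F_2\cap F_3,\quad F_3 .
\]
The vectors $(-1,0)$, $(0,1)$, and $(1,0)$ have the required property.
\end{proof}

Next we give each codeword its own slice. Slices of a ball may overlap, so we trim the environment until they are disjoint. Define
\[
\pi\colon\R^d\to\R^2,\quad\pi(x)=\sqrt{d/2}\,(x_1,x_2),\qquad T_F=\{x\in\R^d\mid|\pi(x)-e_F|\le1/6\}.
\]
For each $\sigma\in\code$, fix a maximal codeword $F(\sigma)\supseteq\sigma$.

\begin{lem}\label{lem:slice}
Let $w>0$, and let $g_\sigma$, for $\sigma\in\code$, be affine functions on $\R^d$. Suppose that each set
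\[
E_\sigma=\{x\in B\cap T_{F(\sigma)}\mid0\le g_\sigma(x)<w,\text{ and }g_\tau(x)\le-12w\text{ for all }\tau\ne\sigma\}
\]
is nonempty. Then $\code$ has a realization in an environment $X\subseteq B$ with $A_\sigma\supseteq E_\sigma$ for all $\sigma\in\code$.
\end{lem}

\begin{proof}
Put $b_F(x)=6w\,(|\pi(x)-e_F|-1/3)$, a convex function. Define convex open sets
\begin{align*}
X&=\{x\in B\mid g_\sigma(x)+g_\tau(x)<0\text{ for all }\sigma\ne\tau,\text{ and }g_\sigma(x)+b_{F(\sigma)}(x)<0\text{ for all }\sigma\},\\
U_i&=\{x\in X\mid\pi(x)\in W_i,\text{ and }g_\sigma(x)<0\text{ for all $\sigma$ with }i\notin\sigma\}.
\end{align*}
Let $x\in X$. If all $g_\sigma(x)$ are negative, then the codeword at $x$ is $\{i\mid\pi(x)\in W_i\}$, which is in $\code$. Otherwise $g_\sigma(x)\ge0$ for exactly one $\sigma$. In that case $b_{F(\sigma)}(x)<0$, so $\{i\mid\pi(x)\in W_i\}=F(\sigma)$. The codeword at $x$ is then $F(\sigma)\cap\sigma=\sigma$.

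It remains to check that $E_\sigma\subseteq X$. At a point of $E_\sigma$ we have $b_{F(\sigma)}\le-w$. For every maximal codeword $F$ we also have $b_F\le6w(2+\frac16-\frac13)=11w$. Together with $g_\sigma<w$ and $g_\tau\le-12w$ for $\tau\ne\sigma$, these bounds give all the inequalities that define $X$.
\end{proof}

\begin{prop}\label{prop:lower}
There is an absolute constant $c>0$ such that $f_d(\code)\ge cN^{-1/\alpha}$ for all $d\ge2$.
\end{prop}

\begin{proof}
Let $\mu$ be the uniform probability measure on the unit sphere of $\R^d$. For a unit vector $e\in\R^2$, the number $\mu\{\theta\mid|\pi(\theta)-e|\le1/12\}$ is positive and independent of $e$. It has a positive limit as $d\to\infty$, because $\pi(\theta)$ converges in distribution to a nondegenerate Gaussian. So it is at least some absolute constant $\kappa\in(0,1]$. By the triangle inequality,
\begin{equation}\label{eq:kappa}
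\mu\{\theta\mid t\theta\in T_F\}\ge\kappa\qquad\text{for }11/12\le t\le1 .
\end{equation}
Put $\varepsilon=\kappa/(288\exp(7))$ and $q=\varepsilon/N$. We assume for now that $20^{d-1}q\le1$.

\smallskip
\emph{Step 1: The size of a slice.}
Define $\rho>0$ by $\omega_{d-1}\rho^{d-1}=q\,d\omega_d$. The inequalities $2\omega_{d-1}\le d\omega_d\le2d\,\omega_{d-1}$ and $2d\le4^{d-1}$ give
\[
q^{1/(d-1)}\le\rho\le1/5 .
\]
The section of $B$ at depth $t$ has radius $R(t)=\sqrt{t(2-t)}$. Choose $h\in(0,1)$ with $R(h)=\rho$, so that $\rho^2/2\le h\le\rho^2\le1/25$. Put $w=h/d$. For a unit vector $u$, let
\[
g_u(x)=u\cdot x-(1-h-w),\qquad D_u=\{x\in B\mid0\le g_u(x)<w\}.
\]
The slab $D_u$ lies between depths $h$ and $h+w$. Its volume $v$ does not depend on $u$, and
\begin{equation}\label{eq:slab}
v\ge w\,\omega_{d-1}\rho^{d-1}=hq\,\omega_d .
\end{equation}

Put $h'=h+13w=(1+13/d)h$. Then $h'\le1/2$ and $R(h')^2\le(1+13/d)\rho^2$. A spherical cap of depth $h'$ is a graph over its base with area element at most $2$. So, for every $x\in B$,
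\begin{equation}\label{eq:overlap}
\mu\{u\mid g_u(x)>-12w\}\le\frac{2\,\omega_{d-1}R(h')^{d-1}}{d\omega_d}\le2\Bigl(1+\frac{13}d\Bigr)^{\frac{d-1}2}q\le2\exp(7)\,q .
\end{equation}

\smallskip
\emph{Step 2: Directions that suit a maximal codeword.}
The function $x\mapsto\mu\{u\mid x\in D_u\}$ is radial and has integral $v$. It vanishes unless $11/12\le|x|\le1$, since $h+w\le3/50$. By~\eqref{eq:kappa} and Fubini's theorem, the average of $\vol(D_u\cap T_F)$ over $u$ is at least $\kappa v$. As $\vol(D_u\cap T_F)\le v$, the set
\[
\Gamma_F=\{u\mid\vol(D_u\cap T_F)\ge\kappa v/2\}
\]
satisfies $\mu(\Gamma_F)\ge\kappa/2$.

\smallskip
\emph{Step 3: A random choice.}
For each maximal codeword $F$, draw $2N$ directions uniformly from $\Gamma_F$, with all draws independent. There are at most $6N$ directions in total. Let $u$ be one of those drawn for $F$. Call a point $x\in D_u\cap T_F$ \emph{lost} if $g_{u'}(x)>-12w$ for some other drawn direction $u'$. Given $u$, the probability that $x$ is lost is, by~\eqref{eq:overlap}, at most
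\[
6N\cdot\frac2\kappa\cdot2\exp(7)\,q=\frac1{12}.
\]
Call $u$ \emph{bad} if more than half the volume of $D_u\cap T_F$ is lost. By Markov's inequality this has probability at most $1/6$. Hence some outcome has at most $N$ bad directions.

In that outcome, each maximal codeword has at least $N$ directions that are not bad. Assign to the codewords $\sigma$ distinct such directions $u(\sigma)$, with $u(\sigma)$ drawn for $F(\sigma)$. Apply Lemma~\ref{lem:slice} with $g_\sigma=g_{u(\sigma)}$. Each $E_\sigma$ has volume at least $\kappa v/4$, and $\vol X\le\omega_d$. By~\eqref{eq:slab},
\begin{equation}\label{eq:final}
f_d(\code)\ge\frac\kappa4\,hq\ge\frac\kappa8\,q^{1+\frac2{d-1}} .
\end{equation}
Since $1+\frac2{d-1}=1/\alpha\le3$, this proves the claim with $c=\kappa\varepsilon^3/8$.

\smallskip
Finally, suppose that $20^{d-1}q>1$. Let $d_0$ be the largest integer with $20^{d_0-1}q\le1$. Then $2\le d_0<d$ and $q>20^{-d_0}$, so $q^{2/(d_0-1)}\ge20^{-4}\ge\varepsilon^2$. Using~\eqref{eq:final} in dimension $d_0$, we obtain
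\[
f_d(\code)\ge f_{d_0}(\code)\ge\frac{\kappa\varepsilon^2q}{8}=\frac cN\ge cN^{-1/\alpha}.\qedhere
\]
\end{proof}

\subsection{Extremal Codes}

We first describe codes for which Proposition~\ref{prop:lower} cannot be improved.

\begin{definition}
An \emph{antichain code} is a code with a single maximal codeword $F$ in which some neuron belongs to every nonempty codeword, and the codewords other than $F$ and $\emptyset$ are pairwise incomparable. We call the latter the \emph{middle} codewords.
\end{definition}

\begin{exmp}\label{ex:antichain}
Take $\emptyset$, $[n]$, and any collection of sets $\tau\cup\{n\}$ with $\tau\subset[n-1]$ and $|\tau|=\lfloor(n-1)/2\rfloor$. For $n\ge2$ there are at least $2^{n-1}/n$ such sets to choose from. So, for every $N\ge3$, there is an antichain code with $N$ codewords on $O(\log N)$ neurons.
\end{exmp}

\begin{prop}\label{prop:antichain}
If $\code$ is an antichain code with $N$ codewords, then
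\[
\textup{(a)}\quad f_d(\code)\le(16d^3)^{\frac d{d-1}}(N-1)^{-1/\alpha},
\qquad\qquad
\textup{(b)}\quad f_d(\code)\le64\,N^{-1-1/d}.
\]
\end{prop}

\begin{proof}
Consider a realization with smallest frequency $p$. Let $Y$ be the field of a neuron that lies in every nonempty codeword, and scale so that $\vol Y=1$. The atom of each nonempty codeword lies in $Y$ and has volume at least $p$.

The atom $K=A_F=\bigcap_{i\in F}U_i$ is convex and open. For a middle codeword $\sigma$ we have $A_\sigma=(\bigcap_{i\in\sigma}U_i)\smallsetminus K$, because the only codewords containing $\sigma$ are $\sigma$ and $F$. So the middle atoms partition $Y\smallsetminus K$ into relatively open sets. Therefore
\begin{equation}\label{eq:connected}
\text{every connected subset of $Y\smallsetminus K$ lies in a single middle atom.}
\end{equation}

(a) By~\eqref{eq:connected}, the set $K$ and the sets $A_\sigma\smallsetminus\overline K$, for middle $\sigma$, are unions of components of $Y\smallsetminus\partial K$. Apply Lemma~\ref{lem:ineq} to the environment $Y$ and the \emph{single} convex set $K$. It gives $(N-1)p^\alpha\le(16d^3)^{d/(d+1)}$.

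(b) If $N\le8\cdot4^d$, then $N^{1/d}<12$, and the bound follows from $p\le1/N$. So assume that $N>8\cdot4^d$, and put
\[
a=4/N<\tfrac12\,4^{-d},\qquad t=4a^{1/d}/d<\tfrac12 .
\]
Call a middle atom \emph{small} if its volume is at most $a$. There are at least $N-2-N/4\ge N/2$ small atoms. We will show that at least half of each one lies in a thin shell along $\partial Y$.

The average of $\vol(Y\cap(2y-Y))$ over $y\in Y$ is $2^{-d}$, by Fubini's theorem (as in~\cite{Stein}). So we can choose the origin in $Y$ such that $Y_0=Y\cap(-Y)$ has volume at least $2^{-d}$. Let $A$ be a small atom, and let $A'=A\cap(1-2t)Y$. We claim that
\begin{equation}\label{eq:grow}
(1+t)A'+\tfrac t2Y_0\subseteq A .
\end{equation}

Let $x\in A'$. Since $x\notin K$, some half-space $H=\{y\mid u\cdot y\ge u\cdot x\}$ is disjoint from $K$. By~\eqref{eq:connected}, $H\cap Y\subseteq A$. Suppose that $z/2\in H$ for some $z\in Y_0$. Then $H$ contains at least half of the centrally symmetric set $\frac12z+\frac12Y_0\subseteq Y$. This gives $\vol A\ge\frac124^{-d}>a$, a contradiction. As $Y_0=-Y_0$, we conclude that $|u\cdot z|/2<u\cdot x$ for all $z\in Y_0$. Hence $(1+t)x+\frac t2z\in H$. This point also lies in $Y$, because $(1+t)(1-2t)+\frac t2\le1$. This proves~\eqref{eq:grow}.

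If $A'\ne\emptyset$, then~\eqref{eq:grow} and the Brunn--Minkowski inequality give
\[
\vol(A)^{1/d}\ge\vol(A')^{1/d}+\frac t4\ge\vol(A')^{1/d}+\frac{\vol(A)^{1/d}}d .
\]
So, in all cases, $\vol A'\le(1-1/d)^d\vol A\le\frac12\vol A$. Thus each small atom has volume at least $p/2$ in the shell $Y\smallsetminus(1-2t)Y$. The shell has volume at most $2td=8a^{1/d}\le16N^{-1/d}$. Therefore $\frac N2\cdot\frac p2\le16N^{-1/d}$.
\end{proof}

To reach the upper bound of Theorem~\ref{thm:main}, we place a whole grid of codewords in each slice. In the next proposition, the constants implied by $\asymp$ and $\gtrsim$ depend only on $d$.

\begin{prop}\label{prop:grid}
Let $n\ge2d$, and let $m\ge2$ be an integer with $m^{d-1}\le2^{n/2}$. There is a code $\code$ on $n$ neurons with one maximal codeword and $N\asymp m^{d-1}n^d$ codewords such that
\[
f_d(\code)~\gtrsim~m^{-(d+1)}n^{-d}~\asymp~n^{\frac{2d}{d-1}}N^{-1/\alpha}.
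\]
\end{prop}

\begin{proof}
Let $\psi\colon\R\to\R$ be the piecewise linear function that interpolates $t^2$ at the integers. It is convex, and $\psi(t)\ge|t|$ with equality on $[-1,1]$. For integers $a$ we have $\psi(a+t)=a^2+2at+\psi(t)$. Take the environment
\[
X=\Bigl\{(y,z)\in(0,m+1)^{d-1}\times\R\;\Big|\;\sum_j\psi(y_j)<z<d(m+1)^2\Bigr\},
\]
which has volume at most $d(m+1)^{d+1}$.

For $a\in[m]^{d-1}$, use the volume-preserving affine coordinates $y^a=y-a$ and $z^a=z-2a\cdot y+|a|^2$. The condition $z>\sum_j\psi(y_j)$ becomes $z^a>\sum_j\psi(y_j^a)$. Hence $z^a>\|y^a\|_1$ on $X$, and
\[
Q_a:=X\cap\{z^a\le1/2\}=\{\|y^a\|_1<z^a\le1/2\}.
\]
These slices are pairwise disjoint, since $\|y-a\|_1<1/2$ on $Q_a$. Put $\lambda_j^a=2z^a+y_j^a$ for $j<d$, and $\lambda_d^a=2z^a$. On $X$ we have $\lambda_j^a>z^a$ for all $j$.

Let $k=\lfloor n/(2d)\rfloor$ and $l=n-dk\ge n/2$. Choose distinct labels $\tau_a\subseteq[l]$ for $a\in[m]^{d-1}$, including $\emptyset$ and $[l]$. The $n$ neurons are the elements $i\in[l]$ and the pairs $(j,b)\in[d]\times[k]$. Their fields are the convex open sets
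\begin{align*}
U_i&=\{x\in X\mid z^a>1/2\text{ for all $a$ with }i\notin\tau_a\},\\
U_{(j,b)}&=\{x\in X\mid\lambda_j^a>b/(2k)\text{ for all }a\}.
\end{align*}
Outside the slices, all neurons fire. In $Q_a$, the codeword is $\tau_a\cup\{(j,b)\mid\lambda_j^a>b/(2k)\}$. Call a nonempty intersection of an atom with a slice a \emph{cell}. Distinct cells have distinct codewords. The full codeword occurs in the slice labeled $[l]$, at $(y^a,z^a)=(0,\frac12)$. The empty codeword occurs near the apex of the slice labeled $\emptyset$. So the resulting code $\code$ has one maximal codeword, and $N$ is the number of cells.

A slice has at most $(k+1)^d$ cells. On the part of $Q_a$ where $z^a\le1/6$, we have $0<\lambda_j^a<1/2$ for all $j$. A cell that meets this part therefore confines each $\lambda_j^a$ to an interval of length $1/(2k)$, and so has volume at most $(2k)^{-d}$. Hence each slice has $\asymp k^d$ cells, and $N\asymp m^{d-1}n^d$.

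It remains to show that every cell has volume $\gtrsim k^{-d}$. The non-strict inequalities that define a cell are $z^a\le1/2$ and some of the form $\lambda_j^a\le b/(2k)$. Multiplying the coordinates $(y^a,z^a)$ of a point of the cell by a number slightly less than $1$ makes all of the inequalities strict. So the cell has interior points. In the coordinates $2k(y^a,z^a)$, its closure is a polytope defined by inequalities with integer right-hand sides. The left-hand sides come from a finite list of integer linear forms that depends only on $d$. By Cramer's rule, the vertices lie in $\frac1M\mathbb Z^d$ for an integer $M$ that depends only on $d$. The polytope thus has volume at least $1/(d!\,M^d)$, and the cell has volume $\gtrsim k^{-d}$. Dividing by $\vol X$ completes the proof.
\end{proof}

\subsection{Proofs of the Remaining Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. If a realization has smallest frequency $p$, then Theorem~\ref{thm:ineq} gives $Np^\alpha\le(4d^3(n+1)^2)^{d/(d+1)}$, which is the upper bound. Antichain codes attain the lower bound up to a factor depending on $d$, by Proposition~\ref{prop:antichain}(a). The codes of Proposition~\ref{prop:grid} attain the upper bound in the same sense.
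\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
If $d\ge1+\log_2N$, then $N^{-2/(d-1)}\ge1/4$, so part (1) follows from Proposition~\ref{prop:lower}. Part (2) follows from Example~\ref{ex:antichain} and Proposition~\ref{prop:antichain}(b).
\end{proof}

\begin{exmp}\label{ex:venn}
The full code $2^{[n]}$ has one maximal codeword, so
\[
c\,8^{-n}~\le~f_2(2^{[n]})~\le~1024\,(n+1)^4\,8^{-n}.
\]
In particular, take any Venn diagram of $n$ convex curves inside a convex frame of area $1$. Its regions have average area $2^{-n}$, but one of them has area at most $1024(n+1)^48^{-n}$.
\end{exmp}

\begin{remark}[Sharpness of Theorem~\ref{thm:ineq}]\label{rem:sharp}
Fix $d$. The realizations in Proposition~\ref{prop:grid} satisfy $\sum_\sigma p_\sigma^\alpha\gtrsim n^{2d/(d+1)}$, so the power of $n$ cannot be lowered. For $0<\beta<\alpha$, the realizations of $2^{[n]}$ from Proposition~\ref{prop:lower} satisfy $\sum_\sigma p_\sigma^\beta\ge c^\beta\,2^{(1-\beta/\alpha)n}$. So no bound polynomial in $n$ holds for any smaller positive exponent.
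\end{remark}

\section{Discussion}\label{sec:discussion}

For codes with at most three maximal codewords, two dimensions are enough to make every codeword of a convex code occur. We have shown that making every codeword occur at a constant fraction of its fair share takes dimension $\Theta(\log N)$ in the worst case, for each sufficiently small constant. For the largest codes in Example~\ref{ex:antichain}, this is linear in the number of neurons.

Theorem~\ref{thm:ineq} applies to all convex fields in a convex environment that is sampled uniformly, and it limits what a recording can show. It says that the R\'enyi entropy of order $\alpha$ of the codeword distribution is at most $d\log(2d^{3/2}(n+1))$. It also bounds the expected number of distinct codewords in $T$ independent samples by
\[
\sum_\sigma\min\{1,Tp_\sigma\}~\le~T^\alpha\sum_\sigma p_\sigma^\alpha~\le~\bigl(4d^3(n+1)^2\bigr)^{\frac d{d+1}}\,T^\alpha .
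\]
In the plane this is $O(n^{4/3}T^{1/3})$, whatever the shapes of the convex fields.

We leave three questions open. First, what is the correct power of $n$ in Example~\ref{ex:venn}? Second, does Proposition~\ref{prop:antichain}(a) hold with an absolute constant? If so, the worst case of $f_d$ in Theorem~\ref{thm:main} would be known up to a constant in all dimensions at once. Third, our construction uses the bound of three maximal codewords only through Lemma~\ref{lem:base} and the count of directions in Step~3. For which other convex codes does a lower bound of order $N^{-(d+1)/(d-1)}$ hold?

\end{document}
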